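# The Long Way Up: Tight Smoothed Bounds for Hill Climbing in Interaction Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moving one vertex at a time while the objective improves is the usual way to refine an interaction clustering, or any other weighted correlation clustering. We determine how long this process can last when the edge weights are randomly perturbed. With $n$ vertices, maximum degree $\Delta$ and at most $k$ clusters, the smoothed number of moves is exponential in
$$\min\{k,\ \Delta^{1/2},\ n^{1/3}\},$$
up to a factor $O(\log^2 n)$ in the exponent. Without restrictions on $k$ and $\Delta$, it is $2^{n^{1/3+o(1)}}$. The lower bound holds with independent uniform weights, and in the unrestricted case the search may start from singletons. No rule for selecting moves improves the dependence on $k$ or $\Delta$. Even the complete graph with independent uniform weights has improving sequences of length $2^{\Omega(n^{1/4})}$.

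**KEYWORDS:** correlation clustering, hill climbing, smoothed analysis, Max-$k$-Cut, hedonic games

## 1 INTRODUCTION

Mandaglio, Tagarelli and Gullo [12] study how to partition users whose random interactions depend on whether they share a cluster. Their best solutions come from a hill-climbing phase, which moves single vertices until no move helps or an iteration budget runs out. They favor this approach over semidefinite programming because it is fast and leaves the number of clusters free. This raises the question of how large the budget must be for the search to converge.

In the worst case the answer is exponential [9, 14]. But interaction strengths are estimated from noisy data, so smoothed analysis [15] is the more relevant measure. For a fixed number of clusters, noise makes convergence quasi-polynomial [4, 8]. When the number of clusters is free, the published smoothed bounds for general graphs are no better than exponential. We determine the true growth rate.

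**Applications.** The same process is local search for weighted correlation clustering [3], and better-response dynamics in symmetric additively separable hedonic games [9]. After negating the weights, it is the FLIP method for Max-$k$-Cut with signed weights. Our results apply to all three.

**Contributions.**

- We prove that the smoothed complexity is exponential in $\min\{k,\Delta^{1/2},n^{1/3}\}$, up to logarithmic factors in the exponent (Theorem 1). The upper bounds hold for every graph, initial clustering and selection rule (Section 4). One family of graphs matches all three terms (Section 5.2).
- We show that perturbing all pairs of vertices, which gives polynomial bounds for two or three clusters, still allows $2^{\Omega(n^{1/4})}$ moves (Section 5.3).
- We show that the dependence on $k$ and $\Delta$ is tight for every selection rule, including the best-improvement rule of [12] (Section 5.4).

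## 2 RELATED WORK

Below, $\phi$ bounds the densities of the weights.

**Two clusters.** Etscheid and Röglin [8] bound the smoothed complexity of FLIP for Max-Cut by $\phi n^{O(\log n)}$, and Chen et al. [6] by $\phi n^{O(\sqrt{\log n})}$. Angel et al. [1] obtain a polynomial bound on complete graphs.

**More clusters.** Bibak, Carlson and Chandrasekaran [4] prove a polynomial bound for $k=3$ on complete graphs, and $\phi n^{O(k^2\log n)}$ on all graphs. Giannakopoulos, Grosz and Melissourgos [10] prove $3^\Delta\phi n^{O(1)}$ for hedonic games. Up to logarithmic factors, we replace $k^2$ by $k$ and $\Delta$ by $\sqrt\Delta$, and show that neither can be reduced further. The model of [5] for coordination games perturbs every payoff entry separately and does not contain ours.

Our upper bounds take two ideas from [4, 8]: summing a vertex's moves around a cycle to cancel idle vertices, and passing to a window with many repetitions. We add a complementary rank bound for vertices that do not cycle, and a count that ignores most moves of the fastest vertices.

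**Lower bounds.** The closest earlier work is by Michel and Scott [13]. They find smoothed sequences of length $2^{\Omega(\sqrt n)}$ for Max-Cut when three vertices may move together. We borrow their idea of tuning gains with idle neighbors, using Lueker's subset-sum theorem [11]. Their counter couples non-adjacent vertices through simultaneous moves. Single moves can be coupled only through noisy edges, and canceling that noise is our main task.

## 3 PROBLEM DEFINITION

Let $G=(V,E)$ have $n\ge2$ vertices. In [12], each edge $uv$ has an interaction distribution $p^+_{uv}$ for endpoints in the same cluster, and another, $p^-_{uv}$, for separated endpoints. Put $w_{uv}=\mathbb E[p^+_{uv}]-\mathbb E[p^-_{uv}]$. A clustering is a labeling $C:V\to\{1,\dots,k\}$ with $k\le n$, where $k=n$ imposes no restriction. Up to additive constants, the expected interaction is
$$H(C)=\sum_{uv\in E:\ C(u)=C(v)}w_{uv},$$
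and the expected interaction loss is $-H(C)$. Every $w\in[-1,1]^E$ arises, from Bernoulli distributions with means $(1\pm w_{uv})/2$.

**Definition 1 (Ascent).** The *utility* of a vertex in a cluster is the total weight of its edges to that cluster. A *move* changes the label of one vertex. Its *gain* is the change in that vertex's utility, which equals the change in $H$. An *ascent* is a sequence of moves with positive gains. Let $\Lambda$ be the greatest length of an ascent, over all initial clusterings.

**Definition 2 (Smoothed complexity).** Weights are *$\phi$-smooth* if they are independent, lie in $[-1,1]$, and have densities at most $\phi$. Let $S_\phi(n,\Delta,k)$ be the supremum of $\mathbb E\Lambda$ over $n$-vertex graphs of maximum degree at most $\Delta$ with $\phi$-smooth weights.

This is the model of [4, 8]. Our main result follows from Theorems 2 and 3 below.

**Theorem 1.** *Let $\phi\ge1/2$, and let $\mu=\min\{k,\Delta^{1/2},n^{1/3}\}$ exceed a sufficiently large absolute constant. Then*
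$$2^{\Omega(\mu)}\le S_\phi(n,\Delta,k)\le\phi\,2^{O(\mu\log^2n)}.$$
*Moreover, $2^{\Omega(n^{1/3})}\le S_\phi(n,n,n)\le\phi\,2^{O(n^{1/3}\log n)}$.*

## 4 UPPER BOUNDS

### 4.1 Certificates

The gain of a move is $\langle a,w\rangle$ for a *move vector* $a\in\{0,\pm1\}^E$. A *certificate of size $r$* for an ascent is a tuple of $r$ linearly independent vectors, each the sum of the vectors of some set of its moves.

**Lemma 1.** *Let $B\ge1$. For each $r\ge1$, let $\mathcal F_r$ be a family of at most $B^r$ tuples of size $r$, not depending on $w$. If every ascent of length $T$ has a certificate in some $\mathcal F_r$, then $\mathbb E\Lambda\le\phi TBn^{O(1)}$.*

*Proof.* For linearly independent integer vectors $a_1,\dots,a_r$, the probability that all $\langle a_i,w\rangle$ lie in $(0,\varepsilon]$ is at most $(\phi\varepsilon)^r$. To see this, condition on the weights outside a nonsingular $r\times r$ minor, whose determinant has absolute value at least 1.

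Take $\varepsilon=1/(2t\phi B)$ with $t\ge1$. Except with probability $\sum_r(2t)^{-r}\le1/t$, every ascent of length $T$ gains more than $\varepsilon$. The range of $H$ has length at most $n^2/2$, so $\Pr[\Lambda>2t\phi TBn^2]\le1/t$. Integrate, using $\Lambda\le n^n$. ∎

Fix a segment of an ascent, and call a vertex *idle* if it does not move in the segment. The *site* of a moving vertex $v$ is the set of its idle neighbors in its current cluster. A *run* of $v$ is a block of consecutive moves of $v$; other vertices may move in between. A run of $j$ moves visits $j+1$ sites. It is *closed* if two of them coincide, and *open* otherwise. For a closed run, let $a_v$ be the sum of the move vectors of $v$ between two equal sites.

**Lemma 2.** *Take one run from each of $q$ distinct vertices.*

*(a) If all the runs are open, all their move vectors are linearly independent.*

*(b) If all are closed, each $a_v$ vanishes on edges with an idle endpoint, and at least $q/2$ of the $a_v$ are linearly independent.*

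*Proof.* Restrict to the edges between $v$ and idle vertices. There, the moves of other vertices vanish, and the moves of $v$ are differences of indicators of consecutive sites. Distinct sites are disjoint and at most one is empty, so their indicators are affinely independent. This proves (a).

In (b) the differences telescope to zero. Also $a_v\neq0$, because $\langle a_v,w\rangle>0$. Repeatedly select a remaining vertex $v$ and an edge $uv$ in the support of $a_v$, and delete $u$ and $v$. All vectors selected later vanish on $uv$. So the selected vectors are independent, and there are at least $q/2$ of them. ∎

### 4.2 Few clusters or small degree

**Lemma 3.** *Let $K=\min\{k,\lceil\sqrt\Delta\rceil\}$. The hypothesis of Lemma 1 holds with $T=2Kn$ and $B=n^{O(K\log n)}$.*

*Proof.* Cut each vertex's moves into runs of exactly $K$ moves, discarding remainders. At least $n$ runs result. The *span* of a run is the number of steps from its first move to its last, inclusive. For some power of two $h<2T$, there are $\Omega(n/\log n)$ runs with span in $(h/2,h]$.

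Each of them lies in one of the $O(T/h)$ windows of steps $(jh,(j+2)h]$. One vertex contributes at most four to a window. Hence some window contains such runs of $q\ge1$ distinct vertices and has length $O(qK\log n)$. Take this window as the segment, and list the mover, source and target of each of its moves. There are $n^{O(qK\log n)}$ possible lists. The list determines the labels of all non-idle vertices throughout the window.

If at least $q/2$ of the runs are closed, Lemma 2(b) gives a certificate of size $r=\lceil q/4\rceil$. It is determined by the list and the endpoints of the $r$ sums.

Otherwise at least $q/2$ runs are open. A run of $k$ moves revisits a label, so in this case $K<k$, and thus $\Delta\le K^2$. Lemma 2(a) gives a certificate of size $r=K\lceil q/2\rceil$. It is determined by the list, the choice of runs, and the labels of at most $q\Delta\le2rK$ neighbors.

In both cases there are $n^{O(rK\log n)}$ possible certificates of size $r$. ∎

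### 4.3 The unrestricted case

**Lemma 4.** *Let $K=\lceil n^{1/3}\rceil$. The hypothesis of Lemma 1 holds with $T=2K^2n^{2K}$ and $B=n^{O(K)}$.*

*Proof.* For a prefix of the ascent, let $m_v$ count the moves of $v$, and put $\Phi=\sum_v\min\{m_v,K\}$. Call $v$ *fast* if $m_v>K$, and *slow* if $1\le m_v\le K$.

If $\Phi<2K^2$, there are fewer than $2K$ fast vertices and fewer than $2K^2$ moves by slow ones. A stretch without slow moves visits at most $n^{2K}$ clusterings, so the prefix has fewer than $T$ moves. Each move raises $\Phi$ by at most one. Hence some prefix has $\Phi=2K^2$, and we take it as the segment.

Let the run of $v$ consist of its first $\min\{m_v,K\}$ moves. Record the set of at most $2K$ fast vertices. Also record, in order, the mover, source and target of the $2K^2$ moves in the runs. There are $n^{O(K^2)}$ possible records. A record determines the label of every slow vertex at each recorded move.

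Suppose that open runs contain at least $K^2$ moves. By Lemma 2(a), $K^2$ of these form a certificate. It is determined by the record, the choice of moves, the labels of idle vertices, and the labels of fast vertices at each chosen move. This gives at most
$$n^{O(K^2)}\cdot n^n\cdot(n^{2K})^{K^2}=n^{O(K\cdot K^2)}$$
possibilities.

Otherwise more than $K$ runs are closed, and Lemma 2(b) gives a certificate of size $r=\lceil K/2\rceil$. Each $a_v$ in it is zero on edges to idle vertices. On edges to slow vertices, it is determined by the record and the endpoints of the sum. On the at most $2K$ edges to fast vertices, its entries are integers in $[-K,K]$. This gives $n^{O(K^2)}=n^{O(Kr)}$ possibilities. ∎

Lemmas 1, 3 and 4 give the following.

**Theorem 2.** *With $\phi$-smooth weights on any graph,*
$$\mathbb E\Lambda\le\phi\,n^{O(\min\{k\log n,\ \sqrt\Delta\log n,\ n^{1/3}\})}.$$

## 5 LOWER BOUNDS

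Size parameters are assumed large. "With high probability" (w.h.p.) means with failure probability exponentially small in the size parameter, so polynomially many such events hold together.

### 5.1 Rooms and fields

We call the vertices that keep moving *walkers*, and the clusters they visit *rooms*. Rooms also contain stationary *ballast* vertices. The total weight from a walker to the ballast of a room is its *field* there. A gain is therefore a difference of fields plus a *social gain*, which comes from edges to other walkers. The next lemma lets us set fields by choosing the ballast.

**Lemma 5** (cf. Appendix A). *There is $\gamma\in(0,1]$ such that independent uniform $X_1,\dots,X_m\in[-1,1]$ satisfy the following w.h.p.*

*(a) Every $z\in[-m/10,m/10]$ is within $2^{-\gamma m}$ of a subset sum of the $X_i$.*

*(b) Every $z\in[m/5,3m/10]$ is within $2^{-\gamma m}$ of a subset sum of the $|X_i|$.*

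A *tour* is a cyclic sequence of stops. A stop is a room, or a set of alternative rooms that are given the same field. Different stops of a tour use different rooms.

**Lemma 6.** *Suppose the $t$ moves of a tour always have social gains $s_1,\dots,s_t$, with sum $\theta>0$. Then some fields make every gain equal to $\theta/t$. They vary by at most $\theta+\sum|s_j|$ and may be shifted by any constant. If they are realized with errors at most $\theta/(4t)$, every gain lies in $[\theta/(2t),3\theta/(2t)]$.*

*Proof.* Let the field change by $\theta/t-s_j$ at move $j$. These changes sum to zero. ∎

Social gain is produced by *hand-overs*. In a hand-over from $u$ to $v$, first $u$ enters a room, then $v$ enters, then $u$ leaves, and then $v$ leaves. The edge $uv$ contributes $w_{uv}$ to the entry of $v$, contributes $-w_{uv}$ to the exit of $u$, and contributes nothing to the other two moves.

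### 5.2 A matching lower bound

Hand-overs conserve total social gain, so not all walkers can profit from them. We arrange that all walkers but one make a tiny profit. The remaining walker pays for this by stepping through exponentially many subset sums of its own edge weights.

Consider $K_{d,d}$ with independent uniform weights in $[-1,1]$, and fix a right vertex $b$. For an integer vector $z$ on the edges, put $g_v(z)=\pm\sum_{e\ni v}z_ew_e$, with sign $+$ on the left and $-$ on the right. Then $\sum_vg_v(z)=0$. Set $D=10^{100}$ and $\eta=D^{-d/10}$.

**Lemma 7** (cf. Appendix B). *W.h.p. there is an integer vector $z$ with $\|z\|_\infty<D$ and $\eta\le g_v(z)\le2^{-d}$ for every $v\ne b$.*

**Theorem 3.** *For even $d$ there is a graph with $O(d^3)$ vertices and maximum degree $O(d^2)$ with the following property. With independent uniform weights in $[-1,1]$, w.h.p. it has an ascent of length $2^{\Omega(d)}$ that uses $O(d)$ clusters. If $k$ is unrestricted, it also has an ascent of this length that starts from singletons.*

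*Proof.* **The graph.** The walkers form $K_{d,d}$. There are $O(d)$ rooms, each with an *anchor* vertex. For each walker $v\ne b$ and each room, add a pool of $M$ vertices adjacent only to $v$ and that room's anchor. Here $M$ is a large constant multiple of $d$.

W.h.p. at least a third of each pool has positive weight to its anchor, and we take ballast only from those vertices. By Lemma 5(a), all fields of size $O(Dd)$ can then be realized to within $\eta^2$. The walker $b$ has no fields.

**A round.** Take $z$ from Lemma 7. A round contains $|z_e|$ hand-overs on each edge $e$. They go to its left endpoint if $z_e>0$, and to its right endpoint otherwise. They contribute $g_v(z)$ in total to $v$.

Let $q\le Dd$ of them involve $b$. Their contributions to $b$ lie in $[-1,1]$ and sum to $g_b(z)\in[-2d2^{-d},0)$. Order them so that all partial sums lie in $[-1,1]$, by taking a term of sign opposite to the current sum whenever one remains.

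In each round, $b$ passes through rooms $P_1,\dots,P_{2q+2}$, indexed cyclically. Its $i$th hand-over takes place in $P_{2i}$, and the other participant is the *partner* of that room. Split the left side into equal halves $Q_0,Q_1$. Let $Y_j$ be $Q_{j\bmod2}$ without the partners of $P_{j-1},P_j,P_{j+1}$, of which there are at most two. The passage from $P_j$ to $P_{j+1}$ has three stages.

1. A subset of $Y_{j+1}$, called the *setting*, enters $P_{j+1}$.
2. The walker $b$ moves. The partner of $P_j$ leaves, or that of $P_{j+1}$ enters, if there is one. It does so just before $b$ moves if $b$ receives the hand-over, and just afterwards otherwise.
3. The rest of $Y_j$ enters $P_j$, and then all of $Y_j$ leaves.

The hand-overs that do not involve $b$ are performed one at a time. Those with left endpoint in $Q_0$ occur while $b$ rests in $P_{2q+1}$, and the others while it rests in $P_{2q+2}$. A proper edge coloring of their multigraph assigns them to at most $2Dd$ further rooms.

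After its $i$th visit of the round, a walker other than $b$ goes to the $i$th *waiting room* of its own side. Altogether $O(d)$ rooms are used.

**Walkers other than $b$.** Every member of $Y_j$ visits $P_j$ once per round, whatever the setting, and enters and leaves while $b$ is absent. It has no other visit during the two passages concerned. Walkers on the same side are non-adjacent. So each $v\ne b$ repeats a fixed tour of $O(d)$ moves, whose social gains do not depend on the settings and sum to $g_v(z)\ge\eta$. Lemma 6 supplies positive fields that make all these moves improving.

**The walker $b$.** Let $\lambda_t$ be the weight from $b$ to the setting it joins in its $t$th move. Let $\sigma_t$ be the total contribution of hand-overs to its first $t$ moves. The $t$th gain is
$$(\lambda_t+\sigma_t)-(\lambda_{t-1}+\sigma_{t-1}).$$
Put $\delta=2^{-\gamma d/4}$. For $t\le1/\delta$ we have $|\sigma_t|\le1+2dt2^{-d}\le2$. W.h.p. Lemma 5(a) holds for the weights from $b$ to each of the $O(d^2)$ sets obtained by deleting at most two vertices from $Q_0$ or $Q_1$. So we may choose settings with
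$$|\lambda_t-(1+3\delta t-\sigma_t)|\le\delta\qquad(0\le t\le1/\delta).$$
Every move of $b$ then gains at least $\delta$, and the ascent has at least $\lfloor1/\delta\rfloor$ moves.

**The start.** Placing all unused pool vertices in one extra cluster gives the first claim. For the second, start from singletons and move the chosen ballast to its anchors. Then move the walkers other than $b$ to their initial rooms, where their fields are positive and no adjacent walker is present. Finally move $b$, with gain $\lambda_0>0$. ∎

Taking $d$ to be a small constant multiple of $\mu$, and adding isolated vertices, completes the proof of Theorem 1.

### 5.3 Complete graphs

The settings above need non-adjacent walkers. The next two constructions use levels instead, each running three times as fast as the one before.

Let $X_0,\dots,X_L$ be disjoint sets of size $f$. Each $x\in X_i$ with $i\ge1$ has a set $F_x\subseteq X_{i-1}$ of size at least $f-6$. Each $y\in X_{i-1}$ lies in at least $f-6$ of these sets. The weights $w_{xy}$, for $y\in F_x$, are independent and uniform in $[0,1]$.

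**Lemma 8** (cf. Appendix C). *Let $\varepsilon=2^{-\gamma f/2}$ and $L=\lfloor\gamma f/4\rfloor$. W.h.p. there are nonempty sets $S_x,T_x\subseteq F_x$ such that, with $z_{xy}=\mathbf 1[y\in S_x]-\mathbf 1[y\in T_x]$, every $x\notin X_0$ satisfies*
$$\theta_x:=\sum_{y\in F_x}z_{xy}w_{xy}-3\sum_{u:\,x\in F_u}z_{ux}w_{ux}\in[\varepsilon,2\varepsilon].$$

On a complete graph, the ballast of a room affects both participants of a hand-over. So we also need subset sums in the plane.

**Lemma 9** (cf. Appendix A). *For every $A\ge1$ there are $A',p>0$ with the following property. Fix $z\in[-Af,Af]^2$. With probability at least $p$, some subset of $A'f$ independent uniform points of $[-1,1]^2$ sums to within $2^{-Af}$ of $z$ in both coordinates.*

**Theorem 4.** *Give $K_n$ independent uniform weights in $[-1,1]$, and let $k=n$. With probability $1-o(1)$, $\Lambda\ge2^{\Omega(n^{1/4})}$.*

*Proof.* Apply Lemma 8 to the absolute weights, with $F_x=X_{i-1}$. For each pair with $z_{xy}\ne0$, orient a hand-over so that $x$ gains $z_{xy}|w_{xy}|$. Procedure $\mathrm{Drive}(i)$ performs these hand-overs between $X_{i-1}$ and $X_i$, one at a time in a fixed order. If $i<L$, it then calls $\mathrm{Drive}(i+1)$ three times. Each hand-over has three private rooms, one for each of the three calls. After each visit, a walker waits in a private room.

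A walker $x\in X_i$ with $i\ge1$ completes one tour of $O(f)$ moves per call of $\mathrm{Drive}(i)$, with total social gain $\theta_x$. The three rooms of a hand-over with $X_{i-1}$ count as one stop of this tour. Lemma 6 gives suitable fields. We call $\mathrm{Drive}(1)$ once, so walkers in $X_0$ never revisit a room, and their fields can be chosen successively to give gain 1. The resulting sequence has at least $3^{L-1}$ moves.

There are $O(f^3)$ rooms. Each needs at most two fields, of size $O(f)$ and precision $2^{-O(f)}$. These targets are independent of the weights to non-walkers. For each room in turn, try fresh batches of $O(f)$ vertices until Lemma 9 succeeds. By Chernoff's bound, $O(f^3)$ batches suffice w.h.p. Put all unused vertices in one extra cluster. We need $O(f^4)$ vertices, so we may take $f=\Theta(n^{1/4})$. ∎

### 5.4 Every selection rule

We now build an instance in which every departure from a schedule has negative gain.

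**The schedule.** Let $m$ be even, $\ell=3m$ and $N=2\ell-1$. Take $L$ and $\varepsilon$ from Lemma 8 with $f=m/2$. Level $i\in\{0,\dots,L\}$ has walkers $x^i_s$ for $s\in\mathbb Z_{Nm}$. The walker $x^i_s$ belongs to *team* $3s\bmod N$, so every team has $m$ members. There are three rows of $\ell$ rooms, and level $i$ is at *home* in row $i\bmod3$.

For $t\in\mathbb Z$, *hop* $t$ of a level moves team $t\bmod N$ from home room $t+1$ to home room $t$, with rooms indexed modulo $\ell$. The team remains there until hop $t+N$. We call this visit *stay* $t$.

There is one exception. For $i\ge1$ and every $s\in\mathbb Z$, the walker $x^i_s$ skips its stays $3s$, $3s+N$ and $3s+2N$, and is instead a *guest* in stay $s$ of level $i-1$. It *boards* at its hop $3s$ and *alights* at its hop $3s+3N$. All other moves are *regular*. Each stay misses at most one member of its team. Each walker repeats a tour every $N\ell$ hops, and its guest stop has three alternative rooms.

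**Friends.** For $x=x^i_s$ with $i\ge1$, let $F_x$ consist of the walkers $x^{i-1}_r$ in team $s\bmod N$ that have $r\equiv s\pmod2$ and that enter and leave all stays $s+jNm$, $j\in\mathbb Z$, by regular moves. Join $x$ to these *friends* with uniform weights in $[0,1]$.

The regularity condition fails for $x^{i-1}_r$ only at the five stays $3r-N,3r,\dots,3r+3N$ modulo $N\ell$. Each stay occurs in at most two such lists. So the condition removes at most six walkers from a set $F_x$, and removes each walker from at most five sets. The classes of equal level, team and parity therefore form $2N$ chains to which Lemma 8 applies. Fix the resulting $S_x$ and $T_x$. W.h.p. every friend weight exceeds $\varepsilon$.

**Enemies.** Two teams are *compatible* if their difference is $0$ or $\pm\ell$ modulo $N$. Walkers of one level in incompatible teams are *enemies*, except for the pairs $x^i_s,x^i_{s+\ell}$. The teams of an exempt pair differ by $3\ell\equiv\ell+1$, so members of consecutive teams are always enemies. In addition, $x^i_s$ is an enemy of every walker of level $i-1$ whose team is incompatible with $s\bmod N$. Enemy weights are uniform in $[-8,-7]$.

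**Precedence.** Order the scheduled moves by three rules.

- **(P1)** Within a level, moves of hop $t-1$ that leave a home room precede moves of hop $t$ that enter one.
- **(P2)** The moves of each walker occur in order.
- **(P3)** The walker $x=x^i_s$ boards after the hop-$s$ moves of $S_x$ and before those of $F_x\setminus S_x$. It alights after the hop-$(s+N)$ moves of $F_x\setminus T_x$ and before those of $T_x$.

Give hop $t$ of level $i$ the time $t/3^i$. Rules (P1) and (P2) increase time. Rule (P3) preserves time, and its relations form disjoint stars because $s$ and $s+N$ have opposite parity. So the order is acyclic.

A *state* is a set of executed moves that is closed under predecessors and consists of all moves with $t<0$ and finitely many others. A move is *available* if it is unexecuted and all its predecessors are executed. An available move always exists. The *clock* $\tau_i$ is the first hop of level $i$ with an unexecuted regular move.

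**Lemma 10.** *The following hold in every state.*

*(a) For $i\ge1$, $\;3\tau_{i-1}-3\le\tau_i\le3\tau_{i-1}+4$.*

*(b) At level $i$, executed moves have $t\le\tau_i+4$, and unexecuted moves have $t\ge\tau_i-4$.*

*(c) No two enemies share a room.*

*(d) Suppose a room on the tour of a level-$i$ walker $v$, other than its current room, holds fewer than $m-3$ enemies of $v$. Then moving there either performs the next scheduled move of $v$ or reverses its last one. The hop of that move is within 20 of $\tau_i$.*

*Proof.* By (P1), an executed entry into a home room at hop $t$ gives $\tau_i\ge t$, and an unexecuted exit from one gives $\tau_i\le t+1$. The sets $S_x,T_x$ are nonempty. So by (P3), an executed boarding at hop $3s$ gives $\tau_{i-1}\ge s$, and an unexecuted alighting at hop $3s$ gives $\tau_{i-1}\le s$. Hence the boarding at hop $3(\tau_{i-1}+1)$ is unexecuted and the alighting at hop $3(\tau_{i-1}-1)$ is executed. This gives (a). The same four implications, combined with (a), give (b).

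Call a stay *current* if some team member's entry is executed and some team member's exit is not. Every walker is in a current stay; for guests this follows from (P3). Since $2\ell=N+1$, (P1) implies that current stays of one level in one room differ by at most $\ell$. Their members and guests are not enemies. Walkers in stays of different levels in the same row are non-adjacent. This proves (c).

For (d), let $t$ be a stay that $v$ attends in that room, at level $j\in\{i-1,i\}$. By (b), a stay $t'$ has at least $m-1$ members present whenever $t'+5\le\tau_j\le t'+N-5$. The stays $t+q\ell$ with $2\le q\le N-2$ use the same room and have teams incompatible with team $t$. Their intervals cover $[t+N+6,\ t+N\ell-6]$, and $v$ belongs to only two exempt pairs. So, after shifting $t$ by a multiple of $N\ell$, the hypothesis forces $t-5\le\tau_j\le t+N+5$.

As $v$ is not in the room, either its entry into this stay is unexecuted or its exit is executed. By (a) and (b), that move has its hop within 20 of $\tau_i$. The moves of $v$ are at least $N$ hops apart, so by (b) it is the next or the last move of $v$. ∎

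**Fields.** Friends $x$ and $y\in F_x$ meet only while $x$ is a guest of the team of $y$. Consider an entry into, or exit from, such a stay, with hop within 20 of the mover's clock. By Lemma 10(a,b), at an entry the friend has not yet left, and at an exit the friend has already arrived. In both cases, the gain is larger by $w_{xy}$ exactly when the friend's corresponding move has been executed.

Thus, when moves are made only once available, $x$ has social gain $\sum_{y\in S_x}w_{xy}$ on boarding and $-\sum_{y\in T_x}w_{xy}$ on alighting. Each $y\in F_x$ receives $-z_{xy}w_{xy}$ from this stay, and hosts $x$ three times per tour. A walker $v$ of positive level therefore has social gain $\theta_v$ per tour, and the absolute values of its social gains sum to at most $4m$.

Lemma 6 gives fields in $[2m,7m]$ for which every available move gains an amount in $(0,\varepsilon]$. A walker of level 0 needs only its two moves with $-N\le t<N$. Give their three rooms fields in $[2m,7m]$ that make both gains $\varepsilon/2$.

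To realize a field, add a pool of $70m$ pairs of vertices. The edge inside a pair is uniform in $[2,3]$, and one member is joined to the walker with uniform weight in $[-1,1]$. Use Lemma 5(a) to place suitable pairs in the room, and put all the other pairs in one extra cluster. No member of a pair ever has an improving move. W.h.p. the weights from a walker to each of its pools sum to at most $m$, so its field in the extra cluster is negative.

**Lemma 11.** *In a state with $\tau_0\le1$, the improving moves are exactly the available ones.*

*Proof.* Available moves are improving by the choice of fields and Lemma 10(c).

Every walker has current utility at least $2m-1$, and has at most $m$ friends. So its utility is at most $m$ in any cluster where it was not assigned a field. In a room with at least $m-3$ enemies, its utility is at most $8m+1-7(m-3)=m+22$. Only the moves described in Lemma 10(d) remain.

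Suppose the next scheduled move is unavailable. None of its successors is executed, so friends contribute no more than they would if it were available. A missing (P3) predecessor lowers its gain by more than $\varepsilon$. A missing (P1) predecessor leaves an enemy in the target room, which lowers it by at least 7. Either way the gain is negative.

Finally, consider reversing the last move. All predecessors of that move are executed. Executed successors and enemies in the target room only make the reversal worse. Its gain is therefore at most the negative of the original gain. ∎

**Theorem 5.** *For even $m$ there is a graph with $O(m^5)$ vertices, maximum degree $O(m^2)$ and 8-smooth weights with the following property. For every $k\ge9m+1$, w.h.p. there is a clustering from which every ascent to a local optimum has length $2^{\Omega(m)}$.*

*Proof.* Draw all the weights above independently and divide them by 8. There are $O(m^3)$ walkers, each with $O(m^2)$ neighbors, and $3\ell+1$ clusters. Start from the state in which exactly the moves with $t<0$ are executed. By Lemma 11, no ascent reaches a local optimum before $\tau_0\ge2$. At that point Lemma 10(a) gives $\tau_L-\tfrac32\ge3^L(\tau_0-\tfrac32)$, so at least $3^L/2$ moves have been made. ∎

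Every selection rule thus needs $2^{\Omega(\min\{k,\Delta^{1/2},n^{1/5}\})}$ moves from a worst-case start, which matches Theorem 2 in $k$ and $\Delta$.

## 6 CONCLUSIONS

Noise reduces the running time of hill climbing from exponential to $2^{n^{1/3+o(1)}}$, and the exponent $1/3$ is exact. Bounding the number of clusters or the degree replaces $n^{1/3}$ by $k$ or $\sqrt\Delta$ when these are smaller.

We have not shown that the exponent $1/4$ for complete graphs, or $1/5$ for every selection rule, is optimal. The initial clusterings in Theorems 4 and 5 depend on the sampled weights, as Definition 1 permits. Those theorems give no lower bound for a search started from the output of the algorithms MIL or D-MIL of [12].

## A SUBSET SUMS

We use two published facts about independent uniform variables $X_1,\dots,X_m\in[-1,1]$.

- **Lueker** ([11]; see [7, Theorem 1]). For an absolute $c>0$ and large $m$, with probability at least $1-2^{-cm}$, every $z\in[-1,1]$ is within $2^{-cm}$ of a subset sum.
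- **Ball** [2]. For $a\ne0$, the density of $\sum a_iX_i$ is at most $1/(\sqrt2\,\|a\|_2)$.

*Proof of Lemma 5.* By Hoeffding's inequality, w.h.p. the positive variables in the first half sum to more than $m/10$, and the negative ones to less than $-m/10$. A subset of that half then comes within 1 of any target in (a). Apply Lueker's theorem to the second half.

For (b), let $I=\{i:X_i<0\}$. Then $\sum_{S\triangle I}|X_i|=\sum_SX_i+\sum_I|X_i|$, and w.h.p. the last sum is within $m/20$ of $m/4$. ∎

*Proof of Lemma 9.* Scan $\lceil20Af\rceil$ points. Keep a point, and subtract it from the target, when both of its coordinates have the signs of the remaining target. Each point is kept with probability $1/4$, and a coordinate of the target that reaches $[-1,1]$ stays there. So w.h.p. the remaining target lies in $[-1,1]^2$.

Take $m$ further points, with $m$ even, and put $\delta=2^{-Af}$. Greedy packing gives $2^{\Omega(m)}$ subsets of size $m/2$ with pairwise $|S\setminus S'|\ge m/8$. Let $Y$ count those whose sum is within $\delta$ of the target. By the local limit theorem for densities, each succeeds with probability $\Omega(\delta^2/m)$. Conditioning on $S\cap S'$ and applying Ball's bound shows that two succeed together with probability $O(\delta^4/m^2)$. A suitable $m=O(f)$ gives $\mathbb EY\ge1$, and then $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(1)$. ∎

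## B PROOF OF LEMMA 7

Let $p=2d-1$, and regard $g$ as a linear map into $\mathbb R^p$ by omitting coordinate $b$. Let $X,X'$ be independent uniform vectors in $\{0,\dots,D-1\}^E$. Put $Z=X-X'$ and
$$\pi(w)=\Pr\nolimits_Z\big[\|g(Z)\|_\infty\le\eta\big].$$
We show that failure forces $\pi(w)$ to be far above its mean.

**Failure forces collisions.** For fixed $w$, $\mathbb E\|g(X)-\mathbb Eg(X)\|_2^2\le pdD^2/12$. So with probability at least $1/2$, $g(X)$ lies in the ball of radius $D\sqrt{pd}$ about its mean. Let $U$ be the union of the half-open grid cubes of side $\eta$ that contain a possible value of $g(X)$ in this ball. Put $J=\lfloor2^{-d}/(2\eta)\rfloor$.

If two cubes of $U$ differ by $2j\eta\mathbf 1$ with $1\le j<J$, subtracting the corresponding values of $X$ gives the required $z$. So if the lemma fails for $w$, the $J$ translates $U+2j\eta\mathbf 1$, $0\le j<J$, are disjoint. They lie in a ball of radius $(D\sqrt d+1)\sqrt p$, whose volume is at most $(5D\sqrt d)^p$. Hence $U$ has at most $(5D\sqrt d/\eta)^p/J$ cubes. By Cauchy–Schwarz,
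$$\pi(w)\ge\frac J4\left(\frac{\eta}{5D\sqrt d}\right)^p.\tag{1}$$

**Collisions are rare on average.** Now fix $Z$. Call a cut of $K_{d,d}$ *weak* if at least half of its edges have $|Z_e|<D/100$, and *null* if all have $Z_e=0$. Let $\alpha$ and $\beta$ be the largest sizes of the smaller side of a weak cut and of a null cut, respectively, or 0 if there is none.

A cut with $j$ vertices on one side has at least $j(2d-j)/2$ edges. Also $\Pr[|Z_e|<D/100]\le1/50$ and $\Pr[Z_e=0]=1/D$. Union bounds give, for $a\ge1$,
$$\Pr[\alpha=a]\le(2d)^a2^{-ad/2},\qquad\Pr[\beta=a]\le(2d)^aD^{-ad/2}.\tag{2}$$

Order the vertices as $b,v_1,\dots,v_p$, choosing each $v_j$ to maximize the Euclidean norm $s_j$ of $Z$ on the set $E_j$ of its edges to earlier vertices. If the cut defined by the first $j$ vertices is not weak, averaging gives $s_j\ge D\sqrt j/200$. If it is not null, $s_j\ge1$. At most $2\alpha$ of these cuts are weak, and at most $2\beta$ are null.

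The coordinate $g_{v_j}(Z)$ depends only on the weights in $E_j,\dots,E_p$. Expose these sets in reverse order. By Ball's bound, step $j$ gives $|g_{v_j}(Z)|\le\eta$ with conditional probability at most $\min\{1,2\eta/s_j\}$. Therefore
$$\Pr\nolimits_w\big[\|g(Z)\|_\infty\le\eta\big]\le\frac{(400\eta/D)^p}{\sqrt{p!}}\,(2dD^2)^\alpha\,\eta^{-2\beta}.$$
By (2), both $\mathbb E(2dD^2)^{2\alpha}$ and $\mathbb E\eta^{-4\beta}$ are $1+o(1)$. Cauchy–Schwarz and $p!\ge(d/e)^p$ now give
$$\mathbb E\,\pi(w)\le2\left(\frac{700\eta}{D\sqrt d}\right)^p.$$
By (1) and Markov's inequality, the failure probability is at most $8\cdot3500^p/J$. Since $J=\Theta((5\cdot10^9)^d)$, this is $2^{-\Omega(d)}$. ∎

## C PROOF OF LEMMA 8

Condition on Lemma 5(b) holding for every row $(w_{xy})_{y\in F_x}$. The rows remain independent, and each remains exchangeable. Write $r_x=3\sum_{u:\,x\in F_u}z_{ux}w_{ux}$, so that $r_x=0$ on $X_L$. We process $i=L,\dots,1$, maintaining $|r_x|\le f/50$ on $X_i$.

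For $x\in X_i$, a valid pair $(S_x,T_x)$ exists: approximate $|F_x|/4$ with $T_x$, and $|F_x|/4+r_x+3\varepsilon/2$ with $S_x$. Choose uniformly among all valid pairs, independently for each $x$. Conditional on the previously processed levels, the rows $(z_{xy}w_{xy})_{y\in F_x}$ are independent, and each is exchangeable. Their entries lie in $[-1,1]$, and row $x$ sums to $r_x+\theta_x$.

The totals $R_i=\sum_{x\in X_i}r_x$ satisfy $R_{i-1}=3(R_i+\sum_{x\in X_i}\theta_x)$. Hence $0\le R_i\le3^{L+1}f\varepsilon\le1$. For $y\in X_{i-1}$, exchangeability gives
$$\mathbb E\,r_y=3\sum_{x:\,y\in F_x}\frac{r_x+\mathbb E\theta_x}{|F_x|}=\frac{3R_i}{f}+O(1)=O(1).$$
Here we used that $1/|F_x|=1/f+O(f^{-2})$ and that at most six terms are missing. By Hoeffding's inequality, $|r_y|\le f/50$ except with probability $2^{-\Omega(f)}$. A union bound over the $O(f^2)$ vertices completes the proof. ∎
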